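\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage[sort]{natbib}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A two-day criterion for the optimality of target-price tolls in day-to-day congestion pricing with Poisson demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Day-to-day congestion pricing lets an agency react to the demand that it observes each morning. This paper asks when the best reaction is to hold the price of travel (time plus toll) as close as possible to a target, so that the toll falls as demand rises. We study a version of the Markov decision process of Gehlot, Honnappa and Ukkusuri with parallel routes and tolls in a bounded interval. Demand is Poisson. Its mean has constant elasticity $\varepsilon$ in the previous day's price, and its scale follows a known forecast. We prove that a target rule is optimal for every finite forecast and every toll cap if and only if the expected delay two days ahead is concave in today's price. The value functions need not be convex, and the proof rests on a different invariant. For delay $cx$ and $\varepsilon=1$, the criterion holds exactly when the lowest price of the empty network is at least $c$. For delay $cx^p$ with an integer $p\ge2$ and large capacity, it holds exactly when $\varepsilon p<1$. The positive results extend to the long-run average cost under bounded forecasts, including constant ones. The necessity of the criterion is proved with forecasts that vary over time.
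\end{abstract}

\section{Introduction}
A toll changes the traffic of later days, because travelers remember what their trips cost. Day-to-day pricing models are built around this feedback. \cite{sandholm} and \cite{maheshwari} gave toll adjustments that lead to efficient flows, and \cite{rambha} used an average cost Markov decision process (MDP) to price stochastic route choice with fixed demand. For pricing within a day, \cite{jalota} compare simple tolls with optimal ones.

\cite{gehlot} introduced an MDP in which the demand itself is random and elastic. Tomorrow's demand is Poisson, with mean inversely proportional to today's total system travel time, tolls included. They established Bellman's equation under a condition on the parameters and solved small instances numerically. The computed tolls were \emph{higher} on days of \emph{low} demand. They explained this by examining bounds on the cost of a single step, and they left time-varying parameters as an open direction. The pattern is the reverse of the familiar one in queues, where the optimal price rises with congestion \citep{low,bergquist}.

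Policies that steer a quantity toward a target are classical in other fields. Examples are modified base-stock policies for capacitated inventories \citep{federgruen} and constant escapement policies for renewable resources \citep{reed,mendelssohn}. They are usually obtained by showing that dynamic programming preserves convexity or concavity. Another route uses the variation diminishing property of totally positive kernels \citep{karlin,porteus}, and we borrow this tool. The difficulty here is that the dynamics reverse order: a high price today lowers demand tomorrow and raises it the day after. When the toll cap binds, the value functions are neither monotone nor convex in general.

This leads to our question. On which networks is it optimal, whatever the demand forecast, to use the toll to hold the price of travel at a target? To our knowledge, no result on the form of the optimal policy has been published for this MDP, even with constant parameters. For parallel routes and tolls in an interval, the contributions are as follows.
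\begin{itemize}
\item A target rule is optimal for all finite forecasts and all toll caps if and only if the expected delay two days ahead is concave in today's price (Proposition \ref{prop:main}). Otherwise, some forecast and cap force the lowest toll at one demand and the highest toll at a larger demand.
\item Under this criterion, target rules also minimize the long-run average cost for bounded forecasts (Proposition \ref{prop:suff}). With a constant forecast, one number describes the optimal policy for any number of routes.
\item For delay $cx^p$ with an integer $p\ge2$ and large capacity, the criterion holds exactly when $\varepsilon p<1$, where $\varepsilon$ is the elasticity. For $\varepsilon=1$ and convex delay, it holds exactly when the delay is linear and one vehicle adds no more than the lowest price of the empty network (Propositions \ref{prop:growth}--\ref{prop:convex}).
\item For the standard Bureau of Public Roads (BPR) function with $\varepsilon=1$ and large capacity, target rules remain optimal as long as expected demand cannot exceed $1.2$ times capacity (Proposition \ref{prop:bounded}).
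\end{itemize}
Section \ref{sec:problem} sets up the model, and Section \ref{sec:method} proves the criterion. Section \ref{sec:results} applies it to specific travel time functions. Section \ref{sec:concl} lists what remains open.

\section{Problem Statement}\label{sec:problem}
One origin-destination pair is joined by $R$ parallel routes. The travel time $c^r:[0,\infty)\to[0,\infty)$ of route $r$ is continuous and strictly increasing, and $c^r(y)\sim C_ry^{p_r}$ as $y\to\infty$ for some $C_r,p_r>0$. This covers BPR functions and their strictly increasing piece-wise linear approximations.

\subsection{State space and action space}
The state on day $k$ is the demand $x_k\in\{0,1,\ldots\}$. After seeing it, the agency chooses tolls $u_k\in[\tau^{min},\tau^{max}]^R$, where $0<\tau^{min}<\tau^{max}$. We call $\tau^{max}$ the \emph{cap}. \cite{gehlot} use a finite menu of toll values, to which we return in Section \ref{subsec:impl}.

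\subsection{Total system travel time}
The demand $x$ splits into route flows $x^r$ according to Wardrop's principle. Following \cite{gehlot}, we set
\[
TSTT(x,u)=\sum_{r=1}^R\big(c^r(x^r)+u^r\big).
\]
We call $T_k=TSTT(x_k,u_k)$ the \emph{price} on day $k$, and $f(x)=TSTT(x,0)-TSTT(0,0)$ the \emph{delay}. The lowest and highest prices of the empty network are
\[
a=\sum_rc^r(0)+R\tau^{min},\qquad b=\sum_rc^r(0)+R\tau^{max}.
\]
\begin{lemma}\label{lem:tstt}
The delay is strictly increasing, $f(0)=0$, and $f(x)\sim Cx^p$ for some $C>0$, where $p=\min_rp_r$. The prices attainable at demand $x$ form the interval $I(x)=[f(x)+a,f(x)+b]$. Each of them is attained by a toll that is common to all routes.
\end{lemma}
The proof is in Appendix \ref{app:tstt}. From now on, the action is a price in $I(x)$.

\subsection{Transition probabilities}
Let $N_m$ denote a Poisson variable with mean $m$. Given the past, $x_{k+1}$ has the law of $N_m$ with $m=\theta_kT_k^{-\varepsilon}$. Here $\varepsilon>0$ is the elasticity, and the known sequence of positive numbers $(\theta_k)$ is the \emph{forecast}. The model of \cite{gehlot} has $\varepsilon=1$ and a constant forecast. Throughout,
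\[
q=1/\varepsilon,\qquad \gamma=\varepsilon p,\qquad z^+=\max\{z,0\},\qquad z^-=\max\{-z,0\}.
\]
For a sequence $g$ of polynomial growth we write $\hat g(m)=E\,g(N_m)$ and $\Delta g(x)=g(x+1)-g(x)$. Then $\hat g$ is smooth and $\hat g'=\widehat{\Delta g}$.

\subsection{Costs and objective}
For a finite forecast $\theta_0,\ldots,\theta_{K-1}$, the agency minimizes $E\sum_{k=0}^KT_k$. For a bounded infinite forecast, it minimizes $\limsup_K K^{-1}E\sum_{k<K}T_k$. A policy is optimal if it attains the minimum from every initial state.

\cite{gehlot} charge $TSTT(x_{k+1},u_k)$ on day $k$, whereas we charge the price actually paid. The two long-run averages agree whenever $TSTT$ is a function of $x$ plus a function of $u$. In particular, they agree under common tolls.

\begin{definition}
A \emph{target rule} is given by numbers $T_k^*\ge a$. On day $k$ it uses the common toll that makes the price equal to the point of $I(x_k)$ nearest to $T_k^*$.
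\end{definition}
Such a rule charges the cap at low demand and the lowest toll at high demand. In between, the toll offsets the delay exactly. The toll is therefore nonincreasing in demand.

\section{Solution methodology}\label{sec:method}
\subsection{Optimality condition for target rules}
For a function $\varphi$ on $[a,\infty)$, let $(A_\theta\varphi)(T)=E\,\varphi\big(f(N_{\theta T^{-\varepsilon}})+a\big)$. Define
\[
F_\theta(T)=\hat f(\theta T^{-\varepsilon}),\qquad \rho_\theta=-F_\theta'>0,\qquad G_{\theta,\eta}=A_\theta F_\eta .
\]
Suppose that today's price is $T$ and the next two forecast values are $\theta$ and $\eta$. Then $F_\theta(T)$ is tomorrow's expected delay. If the lowest toll is charged tomorrow, $G_{\theta,\eta}(T)$ is the expected delay on the day after. Neither function depends on the cap. We consider two assumptions on a set $\Theta\subset(0,\infty)$ of forecast values.
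\begin{assumption}\label{as:F}
For all $\theta\in\Theta$, the function $F_\theta$ is convex on $[a,\infty)$.
\end{assumption}
\begin{assumption}\label{as:G}
For all $\theta,\eta\in\Theta$, the function $G_{\theta,\eta}$ is concave on $[a,\infty)$.
\end{assumption}
The next two propositions are the main results.
\begin{proposition}\label{prop:suff}
Let Assumptions \ref{as:F} and \ref{as:G} hold. For every cap and every forecast in $\Theta$ that is finite, or infinite and bounded, a target rule is optimal. For a constant infinite forecast, the target can be taken constant.
\end{proposition}
\begin{proposition}\label{prop:main}
Fix the routes, $\tau^{min}$ and $\varepsilon$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every cap and every finite forecast, a target rule is optimal.
\item[(ii)] For every cap and every forecast with $K=3$, some optimal policy charges on day $0$ a common toll that is nonincreasing in $x_0$.
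\item[(iii)] For all $\theta,\eta>0$, the function $G_{\theta,\eta}$ is concave on $[a,\infty)$.
\end{enumerate}
If (iii) fails, there are a cap, a forecast with $K=3$ and demands $x'<x''$ such that the only optimal common toll on day $0$ is $\tau^{min}$ at $x'$ and $\tau^{max}$ at $x''$.
\end{proposition}
We call (iii) the \emph{two-day criterion}. Since $G_{\theta,\eta}(T)=G_{1,\eta}(\theta^{-q}T)$, it says that $G_{1,\eta}$ is concave on $(0,\infty)$ for every $\eta>0$.

\subsection{Poisson averages}
We first collect three lemmas. For a bounded continuous function $v$ on $[0,\infty)$, put
\[
\langle v\rangle(m)=E\int_{f(N_m)}^{f(N_m+1)}v(y)\,dy .
\]
If $V'=v$, then $\langle v\rangle(m)$ is the derivative of $E\,V(f(N_m))$ in $m$. The first lemma is a form of the variation diminishing property of the Poisson kernel \citep{karlin}.
\begin{lemma}\label{lem:avg}
Let $e$ and $v$ be bounded and continuous, with $v>0$.
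\begin{enumerate}
\item[(a)] If $(e/v)^+$ is nondecreasing, then so is $(\langle e\rangle/\langle v\rangle)^+$.
\item[(b)] If $(e/v)^-$ is nonincreasing, then so is $(\langle e\rangle/\langle v\rangle)^-$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $m_1>0$ and let $\kappa=\langle e\rangle(m_1)/\langle v\rangle(m_1)$. We may assume $\kappa>0$ in (a) and $\kappa<0$ in (b). In both cases $e-\kappa v$ is nonpositive on an initial interval and nonnegative afterwards. Put $s_x=\int_{f(x)}^{f(x+1)}(e-\kappa v)\,dy$. Then $\sum_xs_xm_1^x/x!=0$, so there is a finite $i$ with $s_x\le0$ for $x<i$ and $s_x\ge0$ for $x\ge i$.

Every term of $\sum_xs_xm^{x-i}/x!$ is nondecreasing in $m$, and the sum vanishes at $m_1$. Hence $\langle e\rangle/\langle v\rangle$ is at least $\kappa$ for $m\ge m_1$ and at most $\kappa$ for $m\le m_1$. This gives both claims.
\end{proof}
In the next two lemmas, $\varphi$ and $\psi$ have bounded, continuous and positive derivatives on $[a,\infty)$. With $m=\theta T^{-\varepsilon}$ and $\nu_\theta(T)=-dm/dT=\varepsilon\theta^{-q}m^{q+1}$, we have
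\begin{equation}\label{eq:der}
-(A_\theta\varphi)'(T)=\nu_\theta(T)\,\langle\varphi'(\cdot+a)\rangle(m).
\end{equation}
\begin{lemma}\label{lem:comp}
If $\psi'/\varphi'$ is nondecreasing and $A_\theta\varphi$ is convex on $[a,\infty)$, then $A_\theta\psi$ is convex on $[a,\infty)$.
\end{lemma}
\begin{proof}
By \eqref{eq:der}, $-(A_\theta\psi)'$ is the product of $-(A_\theta\varphi)'$ and $\langle\psi'(\cdot+a)\rangle/\langle\varphi'(\cdot+a)\rangle$. Both factors are positive. The first is nonincreasing in $T$ by hypothesis. So is the second, by Lemma \ref{lem:avg}(a) and because $m$ decreases with $T$.
\end{proof}
\begin{lemma}\label{lem:test}
Let $d(x)=\varphi(f(x+1)+a)-\varphi(f(x)+a)$, let $d(-1)=0$, and put
\begin{equation}\label{eq:j}
j(x)=(x+q+1)\,d(x)-x\,d(x-1).
\end{equation}
Then $A_\theta\varphi$ is convex on $[a,\infty)$ if and only if $\hat j(m)\ge0$ for $0<m\le\theta a^{-\varepsilon}$.
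\end{lemma}
\begin{proof}
By \eqref{eq:der}, convexity means that $m^{q+1}\hat d(m)$ is nondecreasing on this range. We have $m\hat d'(m)=E[N_m(d(N_m)-d(N_m-1))]$, so the derivative of $m^{q+1}\hat d(m)$ is $m^q\hat j(m)$.
\end{proof}

\subsection{Sufficiency of the criterion}
For a finite forecast, the dynamic programming recursion is
\begin{equation}\label{eq:dp}
\Phi_K(T)=T,\qquad W_k(x)=\min_{T\in I(x)}\Phi_k(T),\qquad \Phi_k(T)=T+\hat W_{k+1}(\theta_kT^{-\varepsilon}).
\end{equation}
The optimal prices on day $k$ are the minimizers of $\Phi_k$ over $I(x_k)$. By induction, $0\le W_k\le f+\mathrm{const}$. So $\Phi_k$ is smooth, and $D_k=\Phi_k'$ is bounded on $[a,\infty)$.

We now state the invariant that replaces convexity. It says that $\Phi_k$ is convex where its slope is below one. Where the slope is above one, $\Phi_k(T)-T$ is convex as a function of tomorrow's expected delay.
\begin{lemma}\label{lem:key}
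Under Assumptions \ref{as:F} and \ref{as:G}, for a forecast in $\Theta$ and every $k\le K-1$, the functions
\[
\min\{D_k,1\}\qquad\text{and}\qquad (D_k-1)^+/\rho_{\theta_k}
\]
are nondecreasing on $[a,\infty)$.
\end{lemma}
\begin{proof}
Since $W_K=f+a$, we have $D_{K-1}=1-\rho_{\theta_{K-1}}$. So the claim for $k=K-1$ follows from Assumption \ref{as:F}.

Suppose that the claim holds for $k+1$, and write $\Phi=\Phi_{k+1}$, $D=D_{k+1}$ and $\rho=\rho_{\theta_{k+1}}$. Then $D^-$ is nonincreasing. Also, $\rho$ is positive and nonincreasing, so
\[
\frac{D^+}{\rho}=\frac{(\min\{D,1\})^+}{\rho}+\frac{(D-1)^+}{\rho}
\]
is nondecreasing. As $\Phi(T)\ge T$, there is a least $T^*\ge a$ with $D(T^*)\ge0$. We have $D<0$ on $[a,T^*)$ and $D\ge0$ on $[T^*,\infty)$. Therefore, for $y\ge0$,
\[
\min_{y+a\le T\le y+b}\Phi(T)=\Phi(\max\{y+a,T^*\})+\Phi(\min\{y+b,T^*\})-\Phi(T^*).
\]
The derivative of this expression in $y$ is
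\begin{equation}\label{eq:e}
e(y)=D^+(y+a)-D^-(y+b).
\end{equation}
At most one of the two terms is nonzero, so $e^+(y)=D^+(y+a)$ and $e^-(y)=D^-(y+b)$. Put $v(y)=\rho(y+a)$. We have shown that
\begin{equation}\label{eq:shape}
e^-\text{ is nonincreasing},\qquad (e/v)^+\text{ is nondecreasing}.
\end{equation}

Let $m=\theta_kT^{-\varepsilon}$ and $\nu=\nu_{\theta_k}(T)$. Differentiation gives
\[
D_k(T)=1-\nu\langle e\rangle(m),\qquad \rho_{\theta_k}(T)=\nu\langle1\rangle(m),\qquad G'_{\theta_k,\theta_{k+1}}(T)=\nu\langle v\rangle(m).
\]
It follows that
\[
\frac{(D_k-1)^+}{\rho_{\theta_k}}(T)=\left(\frac{\langle e\rangle}{\langle1\rangle}\right)^{-}(m),\qquad
(1-D_k)^+(T)=G'_{\theta_k,\theta_{k+1}}(T)\left(\frac{\langle e\rangle}{\langle v\rangle}\right)^{+}(m).
\]
Recall that $m$ decreases with $T$. By \eqref{eq:shape} and Lemma \ref{lem:avg}(b), the first function is nondecreasing in $T$. By \eqref{eq:shape}, Lemma \ref{lem:avg}(a) and Assumption \ref{as:G}, the second is a product of two nonnegative nonincreasing functions of $T$. Hence $\min\{D_k,1\}=1-(1-D_k)^+$ is nondecreasing.
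\end{proof}
\begin{proof}[Proof of Proposition \ref{prop:suff}]
By Lemma \ref{lem:key}, each $\Phi_k$ is nonincreasing on $[a,T_k^*]$ and nondecreasing on $[T_k^*,\infty)$ for some $T_k^*\ge a$. The point of $I(x)$ nearest to $T_k^*$ therefore attains the minimum in \eqref{eq:dp}. Appendix \ref{app:avg} passes to infinite forecasts.
\end{proof}

\subsection{Necessity of the criterion}
The idea is to place a very large demand on the last day. This makes an earlier high price valuable, and it amplifies the two-day response until that response governs the first decision.
\begin{proof}[Proof of Proposition \ref{prop:main}]
Clearly (i) implies (ii).

Assume (iii). Take $\varphi(y)=y$ in Lemma \ref{lem:test}. Then $\hat j(0)=(q+1)f(1)>0$, so $F_\eta$ is convex on $[a,\infty)$ for some small $\eta$. Now apply Lemma \ref{lem:comp} with $\varphi=-F_\eta$ and $\psi(y)=y$. It shows that $F_\theta$ is convex for every $\theta$. Both assumptions thus hold with $\Theta=(0,\infty)$, and Proposition \ref{prop:suff} gives (i).

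It remains to prove the last statement, which shows that (ii) implies (iii). Fix $\eta$ such that $G_{1,\eta}$ is not concave on $(0,\infty)$.

\emph{Step 1: the cap.} Define
\[
Y_b(T)=E\big(f(N_{\eta T^{-\varepsilon}})+b\big)^{-\gamma},\qquad Z_b=A_1Y_b .
\]
The function $Y_b$ is bounded and $Y_b'>0$, so $Z_b'<0$. For $y\ge0$, the quantity $b^{1+\gamma}((y+b)^{-\gamma}-b^{-\gamma})$ is at most $\gamma y$ in absolute value, and it tends to $-\gamma y$ as $b\to\infty$. By dominated convergence,
\[
b^{1+\gamma}\big(Z_b-b^{-\gamma}\big)\longrightarrow-\gamma\,G_{1,\eta}\qquad\text{pointwise on }(0,\infty).
\]
Pointwise limits of convex functions are convex, so we can fix $b>a$ for which $Z_b$ is not convex. There are then $0<t_1<t_2$ and $\sigma>0$ with
\begin{equation}\label{eq:slopes}
Z_b'(t_1)>-\sigma>Z_b'(t_2).
\end{equation}

\emph{Step 2: the later days.} Take $K=3$, $\theta_1=\eta$ and $\theta_2=L$. Put $M=CL^p$ and let $L\to\infty$. Since $f(x)\sim Cx^p$, we have $\hat f(m)\sim Cm^p$. Hence
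\[
\Phi_2(T)/M=\big(T+a+F_L(T)\big)/M\longrightarrow T^{-\gamma}
\]
locally uniformly, and so $W_2(x)/M\to(f(x)+b)^{-\gamma}$ for every $x$.

For $L\ge1$, both $W_2(x)/M$ and $W_1(x)/M$ are bounded by a constant times $1+f(x)$. Under such a bound, pointwise convergence of sequences implies locally uniform convergence of their Poisson averages and of the derivatives of these averages. Thus $\Phi_1/M\to Y_b$ locally uniformly. Since $Y_b$ is increasing, $W_1(x)/M\to Y_b(f(x)+a)$. Consequently,
\[
\frac1M\,\frac{d}{dt}\hat W_1(t^{-\varepsilon})\longrightarrow Z_b'(t)\qquad\text{locally uniformly on }(0,\infty).
\]

\emph{Step 3: the first day.} Take $\theta_0=(\sigma M)^\varepsilon$. The price $T=\sigma Mt$ gives mean demand $t^{-\varepsilon}$, so
\[
D_0(\sigma Mt)\longrightarrow1+Z_b'(t)/\sigma
\]
locally uniformly. By \eqref{eq:slopes}, there are disjoint open intervals $U_1\ni t_1$ and $U_2\ni t_2$ such that, for large $L$, we have $D_0>0$ on $\sigma MU_1$ and $D_0<0$ on $\sigma MU_2$.

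Now $f(x)\to\infty$ and $f(x+1)/f(x)\to1$, while $I(x)$ has fixed length. So for large $L$ there are $x'<x''$ with $I(x')\subset\sigma MU_1$ and $I(x'')\subset\sigma MU_2$. The only optimal price is the left end of $I(x')$ at $x'$, and the right end of $I(x'')$ at $x''$.
\end{proof}
Two consequences of this proof are worth recording. First, Step 2 does not use the failure of (iii). Its limit $Y_b$ is bounded and strictly increasing, hence not convex. So $\Phi_1$ is not convex for large $L$, even on networks that satisfy the criterion.

Second, if $f(x)=cx$ and (iii) fails, then the counterexample exists for \emph{every} cap. In this case $G_{1,\eta}=c\eta\,A_1(y^{-\varepsilon})$, so $A_1(y^{-\varepsilon})$ is not concave. For fixed $b$ and $\eta\to0$, the function $(Z_b-b^{-\gamma})/\eta$ converges pointwise to a negative multiple of $A_1(y^{-\varepsilon})$. A small $\eta$ therefore gives \eqref{eq:slopes}.

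\subsection{High caps and finite menus}\label{subsec:impl}
The two-day criterion is needed only because the cap can bind. If the cap is high relative to the forecast, the classical convexity argument applies.
\begin{proposition}\label{prop:cap}
Let Assumption \ref{as:F} hold, as it does whenever $f$ is convex. For any cap such that $\rho_\theta(b)\le1$ for all $\theta\in\Theta$, the conclusions of Proposition \ref{prop:suff} hold.
\end{proposition}
\begin{proof}
If $f$ is convex, then $\hat f$ is increasing and convex, and so $F_\theta$ is convex. We show by backward induction that $D_k$ is nondecreasing and $1-\rho_{\theta_k}\le D_k\le1$. This is clear for $k=K-1$.

If it holds for $k+1$, then $D_{k+1}\ge0$ on $[b,\infty)$. So the function $e$ in \eqref{eq:e} is nondecreasing, with values in $[0,1]$. By Lemma \ref{lem:avg}(a), the same is true of $\langle e\rangle/\langle1\rangle$. The identity $D_k=1-\rho_{\theta_k}\langle e\rangle/\langle1\rangle$ completes the induction. Each $\Phi_k$ is thus convex, and we conclude as in Proposition \ref{prop:suff}.
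\end{proof}

Suppose now that tolls must come from a finite menu containing $\tau^{min}$ and $\tau^{max}$, with gaps of at most $\zeta$. The counterexample in Proposition \ref{prop:main} survives, since its proof uses only that the attainable prices lie in $I(x)$ and include both ends.

On the positive side, take a constant infinite forecast covered by Proposition \ref{prop:suff} or \ref{prop:cap}. Let $\Phi(T)=T+\Psi(T)$ be the smooth function from Appendix \ref{app:avg}, with minimizer $T^*$. Round the toll of the target rule to the nearest menu value. By \eqref{eq:verify}, the average cost rises by at most
\[
\max\{\Phi(T)-\Phi(T^*):\ T\ge a,\ |T-T^*|\le R\zeta/2\}.
\]
If $T^*>a$, then $\Phi'(T^*)=0$, and if $T^*=a$, no rounding is needed. For a fixed instance, the rounded rule is therefore within $O(\zeta^2)$ of the best policy that uses arbitrary toll vectors from the menu.

\section{Results for specific travel time functions}\label{sec:results}
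\subsection{BPR functions}
We begin with an obstruction that applies to every network. Let $B(t)=E\big(f(N_{t^{-\varepsilon}})+a\big)^{-\gamma}$.
\begin{proposition}\label{prop:growth}
If the two-day criterion holds, then $B(t)/t$ is nonincreasing on $(0,\infty)$. In particular, the criterion fails whenever $\varepsilon p>1$.
\end{proposition}
\begin{proof}
By dominated convergence, $G_{1,\eta}/(C\eta^p)\to B$ pointwise as $\eta\to\infty$. So $B$ is concave and positive, which makes $B(t)/t$ nonincreasing. Since $P(N_m\le m/2)\le e^{-m/8}$, we have $B(t)=O(m^{-p\gamma})=O(t^{\gamma^2})$ as $t\to0$, where $m=t^{-\varepsilon}$. If $\gamma>1$, then $B(t)/t\to0$, which is a contradiction.
\end{proof}
One BPR route, or several identical ones, gives $f(x)=cx^p$. In the rest of this subsection, $f$ has this form with $p$ a positive integer, and $\alpha=a/c$. Let
\begin{equation}\label{eq:h}
h(y)=y^{p-1}(y^p+\alpha)^{-1-\gamma},\qquad d(x)=\int_x^{x+1}h(y)\,dy,
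\end{equation}
and define $j$ by \eqref{eq:j}. Note that $j(0)>0$.
\begin{lemma}\label{lem:bpr}
If $\hat j\ge0$ on $(0,\bar m]$, then Assumptions \ref{as:F} and \ref{as:G} hold with $\Theta=(0,\bar ma^\varepsilon]$. If $j\ge0$, the two-day criterion holds.
\end{lemma}
\begin{proof}
Up to a positive factor, $d$ is the sequence of Lemma \ref{lem:test} for $\varphi(y)=-y^{-\gamma}$. So $A_\theta\varphi$ is convex on $[a,\infty)$ for $\theta\in\Theta$. Lemma \ref{lem:comp} with $\psi(y)=y$ gives Assumption \ref{as:F}.

For $\psi=-F_\eta$ and $m=\eta y^{-\varepsilon}$, we have
\[
\gamma\,\psi'(y)/\varphi'(y)=y^{1+\gamma}\rho_\eta(y)=\varepsilon\eta^p\,m^{1-p}\hat f'(m).
\]
The Poisson moment $\hat f$ is a polynomial of degree $p$ with nonnegative coefficients. So this ratio is nonincreasing in $m$, and hence nondecreasing in $y$. Lemma \ref{lem:comp} now gives Assumption \ref{as:G}. If $j\ge0$, then $\bar m$ is arbitrary.
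\end{proof}
\begin{proposition}\label{prop:bpr}
Let $f(x)=cx^p$ with $p$ a positive integer.
\begin{enumerate}
\item[(a)] If $p=1$, $\varepsilon\le1$ and $\alpha\ge1$, the two-day criterion holds.
\item[(b)] If $p\ge2$ and $\varepsilon p<1$, it holds provided that
\[
\alpha\ge\frac{\beta(\xi+1)^p}{p-1},\qquad\text{where }\ \beta=1+p\gamma,\quad \xi=\frac{\beta(1+\varepsilon)}{1-\gamma^2}.
\]
\item[(c)] If $\varepsilon p=1$, and either $p\ge2$ or $\alpha<1$, it fails.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Here $h(y)$ is $(y+\alpha)^{-2}$ times a nondecreasing function. So for $x\ge1$,
\[
\frac{d(x)}{d(x-1)}\ge\frac{\int_x^{x+1}(y+\alpha)^{-2}dy}{\int_{x-1}^{x}(y+\alpha)^{-2}dy}=\frac{x-1+\alpha}{x+1+\alpha}\ge\frac{x}{x+2}\ge\frac{x}{x+q+1}.
\]
Thus $j\ge0$, and Lemma \ref{lem:bpr} applies.

(b) We have $h'(y)\ge0$ when $\beta y^p\le(p-1)\alpha$. So $h$ is nondecreasing on $[0,\xi+1]$, and $j(x)\ge0$ for $x\le\xi$.

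Next, $y^\beta h(y)=(y^p/(y^p+\alpha))^{1+\gamma}$ is nondecreasing. For $y\in(x-1,x]$, Bernoulli's inequality gives
\[
h(y+1)/h(y)\ge(1-1/x)^\beta\ge1-\beta/x .
\]
Hence $d(x)\ge(1-\beta/x)d(x-1)$, and
\[
j(x)\ge d(x-1)\big(q+1-\beta-\beta(q+1)/x\big).
\]
Since $q+1-\beta=q(1-\gamma^2)$, the right side is nonnegative for $x\ge\xi$. Lemma \ref{lem:bpr} applies again.

(c) Now $t=m^{-p}$, and shifting the Poisson index gives
\[
\frac{cB(t)}{t}=m^p\,E\frac1{N_m^p+\alpha}=E\,g(N_m-p),\qquad g(y)=\frac{(y+1)\cdots(y+p)}{y^p+\alpha},
\]
where $g(y)=0$ for $y<0$. The function $g$ is bounded and tends to $1$, so $cB(t)/t\to1$ as $t\to0$.

In both cases of (c), there is $c_1>0$ with $g(y)\ge1+c_1/y$ for all large $y$. The event $m/2\le N_m\le2m$ fails with exponentially small probability. So $E\,g(N_m-p)>1$ for large $m$. Thus $B(t)/t$ exceeds its limit at $0$, and Proposition \ref{prop:growth} shows that the criterion fails.
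\end{proof}
The inequality $\varepsilon p<1$ is the stability condition of the deterministic cobweb model \citep{ezekiel} in heavy congestion. On the boundary $\varepsilon p=1$, the Poisson fluctuations decide the outcome.

As an illustration, take one route with the standard BPR function $t_0(1+0.15(x/n)^4)$, where $n$ is the capacity. Then $\alpha\ge n^4/0.15$. For $\varepsilon=0.2$ we get $\beta=4.2$ and $\xi=14$, so (b) requires $\alpha\ge70875$. Target rules are therefore optimal for all finite forecasts and all caps as soon as $n\ge11$ vehicles. For $\varepsilon\ge0.25$, the criterion fails at every capacity.

\subsection{Piece-wise linear functions with unit elasticity}
We now turn to the elasticity used by \cite{gehlot}. The next result applies, for instance, to one route with a convex piece-wise linear travel time.
\begin{proposition}\label{prop:convex}
Let $\varepsilon=1$ and let the sequence $f$ be convex. The two-day criterion holds if and only if $f(x)=cx$ for some $c\le a$.
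\end{proposition}
\begin{proof}
By Proposition \ref{prop:bpr}(a) and (c), it suffices to show that the criterion forces $f$ to be linear. Convexity gives $p\ge1$, and Proposition \ref{prop:growth} gives $p\le1$. So $f(x)\sim Cx$. Fix $T>0$, let $\theta\to\infty$, and consider
\[
G_{\theta,C\theta}(T)=E\,\hat f\left(\frac{C\theta}{f(N_{\theta/T})+a}\right).
\]
The argument of $\hat f$ tends to $T$ in probability. The integrand is bounded on $\{N_{\theta/T}\ge\theta/(2T)\}$. It is $O(\theta)$ on the complement, which has exponentially small probability. So $G_{\theta,C\theta}\to\hat f$ pointwise, and $\hat f$ is concave. But $\hat f''=\widehat{\Delta^2f}$ and $\Delta^2f\ge0$. Hence $\Delta^2f=0$.
\end{proof}

\subsection{Forecasts of bounded size}
When $\varepsilon p>1$, target rules remain optimal if the forecast is not too large. Note that $\theta_ka^{-\varepsilon}$ is the largest possible expected demand on day $k+1$.
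\begin{proposition}\label{prop:bounded}
Let $f(x)=cx^p$ with an integer $p\ge2$. Let $\gamma>1$ and $0<z<(\gamma-1)^{-1/p}$. There is $\alpha_0=\alpha_0(p,\varepsilon,z)$ such that, if $\alpha\ge\alpha_0$, Assumptions \ref{as:F} and \ref{as:G} hold for $\Theta=\{\theta>0:\theta a^{-\varepsilon}\le z\alpha^{1/p}\}$.
\end{proposition}
\begin{proof}
Put $\ell=\alpha^{1/p}$ and $h_1(s)=s^{p-1}(1+s^p)^{-1-\gamma}$. After multiplying \eqref{eq:h} by a positive constant, we have $d(x)=\int_x^{x+1}h_1(y/\ell)\,dy$. As $\ell\to\infty$, we get $j(x)-J(x/\ell)\to0$ uniformly for bounded $x/\ell$, where
\[
J(s)=(q+1)h_1(s)+sh_1'(s)=(q+p)\,h_1(s)\left(1-\frac{\gamma s^p}{1+s^p}\right).
\]
Fix $z'$ with $z<z'<(\gamma-1)^{-1/p}$. Then $J>0$ on $(0,z']$. Also, $h_1$ is increasing near $0$, so $j(x)\ge0$ when $x/\ell$ is small. For large $\ell$, it follows that $j(x)\ge0$ for all $x\le z'\ell$, and that $j(i)\ge J(z)/2$ for $i=\lfloor z\ell\rfloor$. For every $x$, we have $j(x)\ge-x\sup h_1$.

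For $x>i$, the ratio $P(N_m=x)/P(N_m=i)$ increases with $m$. So for $0<m\le z\ell$,
\[
\frac{\hat j(m)}{P(N_m=i)}\ge\frac{J(z)}2-\sup h_1\cdot\frac{E[N_{z\ell};\,N_{z\ell}>z'\ell]}{P(N_{z\ell}=i)} .
\]
The last numerator is exponentially small in $\ell$, and the denominator is of order $\ell^{-1/2}$. Hence $\hat j>0$ on $(0,z\ell]$ for large $\ell$, and Lemma \ref{lem:bpr} applies.
\end{proof}
For the standard BPR function with $\varepsilon=1$, take $z=0.75<3^{-1/4}$. Then $z\alpha^{1/4}>1.2\,n$. So for large $n$ and every cap, Proposition \ref{prop:suff} covers all forecasts with $\theta_k/a\le1.2\,n$.

\subsection{A constant forecast under which the toll rises with demand}
Some hypothesis is needed even when $\varepsilon=1$ and the forecast is constant. Take two routes with the convex piece-wise linear travel times
\[
c^1(y)=\zeta y+8(y-n)^+,\qquad c^2(y)=8+\zeta y .
\]
Let the tolls lie in $[1,2]$, so that $a=10$ and $b=12$, and let $\theta=19n$ with $n$ an integer.
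\begin{proposition}
If $n$ is large and $\zeta>0$ is small enough (depending on $n$), every average cost optimal stationary policy with common tolls charges less than $1.1$ at demand $0$ and more than $1.4$ at demand $n+1$.
\end{proposition}
\begin{proof}
For $\zeta n\le8$ we have $0\le f(x)-f_0(x)\le2\zeta x$, where $f_0(x)=8\cdot\mathbf 1\{x>n\}$. We first solve \eqref{eq:acoe} of Appendix \ref{app:avg} with $f_0$ in place of $f$. Let $P_n(T)=P(N_{19n/T}>n)$, which is decreasing in $T$. Up to a constant, the solution is $\Psi^0=VP_n$, where
\[
V=\min_{18\le T\le20}\big(T+VP_n(T)\big)-\min_{10\le T\le12}\big(T+VP_n(T)\big).
\]
If $V<0$, the right side is at least $8+V(P_n(18)-P_n(10))\ge8$, which is impossible. So $V\ge0$, and the right side lies between $8-V$ and $8$. Hence $4\le V\le8$.

As $n\to\infty$, $P_n(T)$ tends to $1$ for $T<19$ and to $0$ for $T>19$. The minimizers in the two minima therefore tend to $19$ and $10$. These prices correspond to the tolls $1.5$ and $1$.

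Fix a large $n$, and let $\Psi^\zeta$ be the solution for $f$. The function $\Psi^0$ is Lipschitz on $[10,\infty)$, so \eqref{eq:span} gives $\mathrm{sp}(\Psi^\zeta-\Psi^0)=O(\zeta)$. For small $\zeta$, the minimizers at demands $0$ and $n+1$ thus obey the stated bounds. Every state has positive stationary probability under every stationary policy. So by \eqref{eq:verify}, an optimal stationary policy uses a minimizer in every state.
\end{proof}

\section{Conclusions and future directions}\label{sec:concl}
For parallel routes, Poisson demand and tolls in an interval, we have characterized the networks on which a target rule is optimal for all finite forecasts and all caps. The answer depends only on the response of the delay two days ahead. Where the criterion holds, high tolls on quiet days are exactly optimal, and they serve to hold the price of travel steady. Where it fails, a problem with three forecast values already makes the toll rise with demand.

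Our necessity proof uses forecasts that vary strongly over time. For a single constant forecast we have only sufficient conditions and one counterexample, and these do not decide the numerical instance of \cite{gehlot}. We do not know whether a convex delay is enough for a target rule to be optimal under every constant forecast and every cap. It would also be useful to find the exact form of the optimal policy for a finite menu, and to treat overlapping routes, where the proof of Lemma \ref{lem:tstt} does not apply.

\appendix
\section{Attainable prices}\label{app:tstt}
\begin{proof}[Proof of Lemma \ref{lem:tstt}]
If the used routes have common cost $w$, the total flow is
\[
X(w,u)=\sum_r(c^r)^{-1}\big(\max\{w-u^r,c^r(0)\}\big).
\]
This function is continuous, and it is nonincreasing in each $u^r$. It vanishes for $w\le\min_r(c^r(0)+u^r)$ and then increases strictly to infinity. Put $w(x,u)=\max\{w:X(w,u)\le x\}$. Then
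\[
TSTT(x,u)=\sum_r\max\{w(x,u),\,c^r(0)+u^r\}.
\]
So $TSTT$ is nondecreasing in each toll. It is strictly increasing in $x$, because at least one term equals $w(x,u)$. Adding $\tau$ to all tolls adds $\tau$ to $w$ and $R\tau$ to $TSTT$. Hence all attainable prices lie in $I(x)$, and common tolls cover $I(x)$. Finally, $X(w,0)$ is asymptotic to a positive multiple of $w^{1/p}$, and $TSTT(x,0)=Rw(x,0)$ for large $x$. This gives $f(x)\sim Cx^p$.
\end{proof}

\section{Extension to infinite forecasts}\label{app:avg}
We use the standard contraction argument in the span seminorm $\mathrm{sp}\,\Psi=\sup\Psi-\inf\Psi$; see \citet[Chapter 3]{hl}. It needs no restriction on the size of a bounded forecast. Let $\bar m=\sup_k\theta_ka^{-\varepsilon}$ and $\delta=e^{-\bar m}$. For bounded continuous $\Psi$ on $[a,\infty)$, define
\[
(\mathcal B_k\Psi)(T)=E\min_{T'\in I(N)}\big(T'+\Psi(T')\big),\qquad N=N_{\theta_kT^{-\varepsilon}} .
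\]
The difference $\mathcal B_k\Psi-\mathcal B_k\tilde\Psi$ is the expectation of a function of $N$ with values between the infimum and the supremum of $\Psi-\tilde\Psi$. Since $P(N=0)\ge\delta$ for every $T\ge a$,
\begin{equation}\label{eq:span}
\mathrm{sp}(\mathcal B_k\Psi-\mathcal B_k\tilde\Psi)\le(1-\delta)\,\mathrm{sp}(\Psi-\tilde\Psi).
\end{equation}
For horizon $K$, \eqref{eq:dp} gives $\Phi_k(T)=T+\Psi_k^K(T)$ with $\Psi_k^K=\mathcal B_k\cdots\mathcal B_{K-1}0$. As $\mathrm{sp}(\mathcal B_k0)\le\hat f(\bar m)$, we get $\mathrm{sp}\,\Psi_k^K\le S:=\hat f(\bar m)/\delta$. For $K'>K$, we also get $\mathrm{sp}(\Psi_k^{K'}-\Psi_k^K)\le(1-\delta)^{K-k}S$. So $\Psi_k^K-\Psi_k^K(a)$ converges uniformly to some $\Psi_k$ with $\mathrm{sp}\,\Psi_k\le S$, and
\begin{equation}\label{eq:acoe}
\mathcal B_k\Psi_{k+1}=\Psi_k+\lambda_k
\end{equation}
for constants $\lambda_k$. By \eqref{eq:acoe}, $\Psi_k$ is smooth. For a constant forecast, $\Psi_k$ and $\lambda_k$ do not depend on $k$. So far we have used only that $f$ is nonnegative, nondecreasing and of polynomial growth.

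Let $w_k(x)=\min_{T\in I(x)}(T+\Psi_k(T))$. For any policy, put $r_k=T_k+\Psi_k(T_k)-w_k(x_k)\ge0$. By \eqref{eq:acoe}, $E\,w_{k+1}(x_{k+1})=E\,\Psi_k(T_k)+\lambda_k$. Summing over $k$ gives
\begin{equation}\label{eq:verify}
E\sum_{k=0}^KT_k=w_0(x_0)+\sum_{k<K}\lambda_k+E\sum_{k=0}^Kr_k-E\,\Psi_K(T_K).
\end{equation}
At every horizon, a policy with all $r_k=0$ thus costs at most $S$ more than any other policy. So it minimizes the average cost.

Under the hypotheses of Proposition \ref{prop:suff} or \ref{prop:cap}, each function $T+\Psi_k^K(T)$ is quasi-convex. Hence the limit $T+\Psi_k(T)$ is quasi-convex too. It is continuous and tends to infinity, so it has a minimizer $T_k^*$. The target rule with these targets has all $r_k=0$, and it is therefore optimal.

\end{document}
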